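# Triple Proxies without Spectral Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deaner (2022) states four theorems that identify causal effects from three conditionally independent proxies for a latent confounder. Their proofs rest on the spectral argument of Hu and Schennach (2008). We show that the theorems are false as stated: two models satisfy all of their hypotheses, generate the same data, and have average treatment effects of opposite sign. We then prove all four conclusions under one added hypothesis, the existence of certain bridge functions. The proof is a short induction on moments and uses no operator theory. The added hypothesis holds whenever the operators in the spectral argument are bounded, as that argument requires. A limiting form of the proof characterizes exactly when two models satisfying the original hypotheses agree up to a reordering of the confounder.

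---

When a confounder is seen only through noisy proxies, one can try to recover its joint distribution with the observables and then adjust for it. Treatment effects do not depend on how the values of the confounder are labelled, so it is enough to recover this distribution up to a reordering of those values. Theorems 3.1–3.4 of Deaner (2022) assert that three conditionally independent proxies suffice, provided two are complete and the third distinguishes the latent values.

The existing proof has two layers. Hu and Schennach (2008), henceforth HS, invert an integral operator, appeal to the uniqueness of a spectral decomposition, and resolve the ambiguities in its eigenfunctions. Deaner applies their theorem, and then either aligns the labels across strata or solves a second integral equation. Recent treatments of continuous confounders also build on HS (Guo, Ogburn and Shpitser, 2025; Guo, Ghassami, Shpitser and Ogburn, 2026).

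We give a shorter argument that replaces both layers. Suppose the third proxy is binary, with success probability $p(W)$ given the confounder $W$. If a function of one proxy is conditionally unbiased for $p(W)^k$, its product with the binary proxy is conditionally unbiased for $p(W)^{k+1}$. The remaining proxy lets us recognize, from the data, a function of the first proxy alone with that same conditional mean. Repeating this step yields every moment of $p(W)$, and hence its distribution.

**We do not prove the theorems under their original hypotheses, because no such proof exists.** The functions in the recursion have to exist, and completeness only provides approximations to them. We construct a counterexample to all four theorems and to the HS theorem on which they rely. We therefore add the existence of these functions as a hypothesis on the true model. The conclusions and the class of competing models are unchanged.

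Several ingredients are borrowed. The use of completeness to turn an observable bridge equation into a latent one is due to Miao, Geng and Tchetgen Tchetgen (2018), and our induction iterates their step. Hausman, Newey, Ichimura and Powell (1991) recover latent moments recursively under classical measurement error. For finite latent spaces, Jaeger (2000) and Hsu, Kakade and Zhang (2012) multiply observable operators instead of diagonalizing them. Guo et al. (2026) use conditionally unbiased functions of a proxy for estimation, also with a finite latent space. Andrews (2017) builds complete families from orthogonal series, and our choice of indices in Lemma 1 uses the block device familiar from Fekete's universal power series. We know of no earlier version of the counterexample.

Section 1 presents the counterexample. Section 2 identifies the latent factor, and Section 3 derives the four causal results. Section 4 examines the added hypothesis, and Section 5 concludes. Proofs are in the appendix.

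### Notation and Technicalities

We write $X$ for the treatment, $Y(x)$ for the potential outcomes, and $Y=Y(X)$ for the outcome. The confounder is $W$, and $V$ and $Z$ are proxies. All variables are Euclidean, all functions are Borel, and dominating measures such as $\mu_X$ are $\sigma$-finite. Calligraphic letters denote supports. Like Deaner, we assume continuous potential outcomes, which we take to mean that $x\mapsto Y(x)$ is almost surely continuous. This is no restriction for a discrete treatment.

Two models $P$ and $\tilde P$ are *observationally equivalent* if they give the observables the same law. A tilde marks objects computed under $\tilde P$.

The main proof uses two textbook facts.

* **Moments.** A finite Borel measure on a countable product of compact intervals is determined by its integrals of monomials. This follows from the Stone–Weierstrass theorem.
* **Inverses.** A one-to-one Borel map between standard Borel spaces sends Borel sets to Borel sets, and so has a Borel inverse on its image (Kechris, 1995, Corollary 15.2).

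## 1 A Motivating Example

We build two models on the two halves of $[-1,1]$. Each proxy is complete on either half, but orthogonality on the whole interval makes the halves indistinguishable.

Let $L_n$ be the Legendre polynomial of degree $n$. On $[-1,1]$ it is bounded by one in absolute value and is orthogonal to all polynomials of lower degree. Also $L_n(-t)=(-1)^nL_n(t)$, $L_0=1$, $L_1(t)=t$ and $L_2(t)=(3t^2-1)/2$.

**Lemma 1.** *There are integers $0=n_0<n_1<\cdots$ and $0=m_0<m_1=2<m_2<\cdots$ such that:*

*i. each of the families $\{L_{n_j}\}$ and $\{L_{m_j}\}$ spans a dense subspace of $C[0,1]$;*

*ii. $|n_i-m_j|\ge 15$ unless $i=0$ and $j\le 1$.*

Put $e(w)=(1+w)/3$ and $r(w)=w^{3/2}\rho(w)$, where $\rho$ is the polynomial of degree at most three for which

$$
\int_0^1 r\,dw=1,\qquad \int_0^1 r\,e^k\,dw=0\quad(k=1,2,3). \tag{1.1}
$$

It exists because $1,e,e^2,e^3$ have an invertible Gram matrix for the weight $w^{3/2}$.

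For $\sigma=\pm1$ and small $\varepsilon>0$, define a model $P_\sigma$ as follows. Let $W$ be uniform on $[0,1]$. Given $W=w$, let $V$, $Z$, $X$, $Y(0)$, $Y(1)$ and an auxiliary proxy $A$ be independent. The variables $A$, $X$ and $Y(0)$ are Bernoulli with mean $e(w)$, and $Y(1)$ is Bernoulli with mean $e(w)+\sigma\varepsilon r(w)$. With $t=\sigma\sqrt w$, the other two have the following densities on $[-1,1]$:

$$
f_{V|W}(v|w)=\frac12\sum_{j\ge0}2^{-n_j}L_{n_j}(t)L_j(v),\qquad
f_{Z|W}(z|w)=\frac12\sum_{j\ge0}2^{-m_j}L_{m_j}(t)L_j(z). \tag{1.2}
$$

**Theorem 1 (Failure of Identification).** *For small enough $\varepsilon>0$, both $P_{+1}$ and $P_{-1}$ satisfy every hypothesis of Theorems 3.1–3.4 of Deaner (2022). They give $(V,Z,A,X,Y)$ the same law. Under $P_\sigma$, however,*

$$E[Y(1)-Y(0)]=\sigma\varepsilon .$$

The hypotheses in question are recalled in Sections 2 and 3. No reordering of $W$ changes the average treatment effect, so each of the four theorems fails.

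Several natural strengthenings do not help. The joint density is bounded away from zero, and completeness holds for all integrable functions. The proof also shows that $8Z+1/3$ is mean-unbiased for $W$, and that the operators with kernels $f_{Z|V}$ and $f_{V|Z}$ are injective on $L_1$.

## 2 Identification of the Latent Factor

Let $C$ be the third proxy, and let $S$ be an observable on which we stratify. We allow $S$ to be constant, and write $E_s$ for expectation given $S=s$. The first four assumptions are those of Deaner, in a form that covers all of his designs.

**Assumption 1.** $W$ and the observables have a joint density that is positive on the product of their supports. The dominating measure is a product whose factors for $V$, $Z$ and $W$ are Lebesgue measure. The joint, marginal and conditional densities are bounded.

**Assumption 2.** $V$, $Z$ and $C$ are mutually independent given $(W,S)$, and $Z\perp\!\!\!\perp S\mid W$.

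**Assumption 3.** For every $s$, a bounded integrable $\delta$ with $\int f_{V|WS}(V|w,s)\delta(w)\,dw=0$ almost surely must satisfy $\delta(W)=0$ almost surely. The proxy $Z$ has the same property.

**Assumption 4.** For every $s$, distinct values of $w$ give distinct laws of $C$ given $W=w$, $S=s$.

To state the added hypothesis, fix $s$ and take a finite or countable family of bounded functions $h_j$. For a finite string of indices $J=(j_1,\dots,j_k)$, with repetitions allowed, put

$$
p_j(w)=E_s[h_j(C)\mid W=w],\qquad p=(p_1,p_2,\dots),\qquad p_J=p_{j_1}\cdots p_{j_k},\qquad p_\emptyset=1.
$$

Under Assumption 4 we can always make $p$ one-to-one, for example by using the indicators of rational rectangles. For binary $C$ the single function $h_1(c)=c$ suffices, and the $p_J$ are just the powers of $p_1$.

**Assumption B (Bridges).** For each $s$ in a set of positive probability, the $h_j$ can be chosen so that $p$ is one-to-one and, for every $J$, some bounded function $b_J$ satisfies

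$$E[b_J(Z)\mid W]=p_J(W).$$

We always take $b_\emptyset=1$.

**Theorem 2 (Latent Factor).** *Let $P$ and $\tilde P$ be observationally equivalent models that satisfy Assumptions 1–4, and let $P$ satisfy Assumption B. Then there is a Borel map $\psi:\tilde{\mathcal W}\to\mathcal W$, one-to-one off a null set, with the following property. For every vector $R$ of observables such that $R\perp\!\!\!\perp Z\mid W$ in both models,*

$$(\psi(W),Z,R)\text{ under }\tilde P\quad\text{has the law of}\quad (W,Z,R)\text{ under }P.$$

*In particular, this holds for $R=(V,C,S)$.*

After a change on a null set, $\psi$ is a bijection, and its inverse is a reordering in Deaner's sense.

Two equations drive the proof. Writing $Jj$ for the string $J$ followed by $j$, the bridges solve the recursion

$$
E_s[b_{Jj}(Z)\mid V]=E_s[h_j(C)\,b_J(Z)\mid V], \tag{2.1}
$$

which involves only observables. They then give the latent moments:

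$$
E[p_J(W)\,\gamma(R)]=E[b_J(Z)\,\gamma(R)]\qquad\text{for all bounded }\gamma. \tag{2.2}
$$

The recursion is solved in a single stratum, while (2.2) holds in the whole population. There are therefore no labels to align across strata, and no second integral equation to solve.

## 3 Identifying Causal Effects

Each design specifies $C$, $S$ and a vector $D$ of adjustment variables. In addition to Assumptions 1–4, it imposes the restrictions in the last column below.

| Design (Deaner's theorem) | $C$ | $S$ | $D$ | Further restrictions |
|---|---|---|---|---|
| Outcome proxies (3.1) | $Y$ | $X$ | $W$ | $Y(x)\perp\!\!\!\perp(X,V)\mid W$ |
| Treatment proxies (3.2) | $X$ | constant | $W$ | $Y\perp\!\!\!\perp Z\mid(W,X)$ and $Y(x)\perp\!\!\!\perp(X,Z)\mid W$ |
| Outcome-conditional treatment proxies (3.3) | $X$ | $Y$ | $W$ | $Y(x)\perp\!\!\!\perp X\mid W$ |
| Auxiliary proxies (3.4) | $A$ | $X$ | $(W,V)$ | $Y\perp\!\!\!\perp Z\mid(W,V,X)$ and $Y(x)\perp\!\!\!\perp X\mid(W,V)$ |

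**Theorem 3 (Triple Proxies).** *Fix any of the four designs. Suppose the true model satisfies its hypotheses and Assumption B. Then, among all models satisfying the hypotheses of the design, the following are identified up to one common reordering of $W$:*

*i. the law of $(W,V,Z,C,S)$;*

*ii. the law of $(D,X,Y)$;*

*iii. the law of $(Y(x),W,X)$, for $\mu_X$-almost every $x$.*

*The last of these is obtained from*

$$
f_{Y(x_1)DX}(y,d,x_2)=f_{Y|DX}(y|d,x_1)\,f_{DX}(d,x_2), \tag{3.1}
$$

*by integrating out $v$ when $D=(W,V)$. Part i needs none of the further restrictions, and only part iii needs those on $Y(x)$.*

These laws determine every density that Deaner's four theorems claim to identify. They also determine average and quantile treatment effects, effects on the treated, and the distribution of $E[Y(1)-Y(0)\mid W]$, whenever these objects exist.

## 4 The Bridge Condition

We first compare Assumption B with what the spectral proof needs. Fix $s$. For bounded integrable $a$, define

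$$
T_ca(z)=\int f_{CZ|VS}(c,z|v,s)\,a(v)\,dv,\qquad Ta(z)=\int f_{Z|VS}(z|v,s)\,a(v)\,dv .
$$

HS diagonalize $T_cT^{-1}$ and invoke a uniqueness theorem for bounded spectral operators (Dunford and Schwartz, 1971, Theorem XV.4.5). Boundedness in $L_1$ means that, for almost every $c$, there is a finite $K(c)$ with

$$
\|T_ca\|_1\le K(c)\,\|Ta\|_1\qquad\text{for all bounded integrable }a. \tag{4.1}
$$

**Proposition 1.** *Under Assumptions 1–4, if (4.1) holds for each $s$ in a set of positive probability, then Assumption B holds.*

Our proof therefore covers every case in which these operators are bounded. Together with Theorems 1 and 3, the proposition also shows that Assumptions 1–4 do not imply (4.1). This is where the spectral argument breaks down. The diagonal factor is bounded, but it is conjugated by an operator whose inverse need not be.

Assumption B can sometimes be checked directly. In the following examples $S$ is constant.

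* Let $C$ be binary with a logistic success probability $p(W)$. Let $Z=W+U$, where $U$ is independent of $W$ with density $e^{-|u|}/2$. Then $b_k=p^k-(p^k)''$ is a bounded bridge for $p^k$.
* Let $Z=W+U$ and $C=W+U'$, with independent errors whose characteristic functions never vanish, as in Kotlarski (1967). Take the $h_j$ to be sines and cosines with rational frequencies. Then $p$ is one-to-one and each $p_J$ is a trigonometric polynomial. The term $e^{i\lambda w}$ has the bridge $e^{i\lambda z}/E[e^{i\lambda U}]$.

The assumption is a real restriction. It fails in the first example if $U$ is Gaussian, because $E[b(Z)\mid W=w]$ is then an entire function of $w$ and the logistic function is not. We do not know whether that model is identified.

Under the original hypotheses alone, our argument gives an exact criterion for a pair of models. Call $s$ *regular* for an observationally equivalent pair if the two laws of $(V,Z,C)$ given $S=s$ agree and, in each model,

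$$
f_{WVZC|S}(w,v,z,c|s)=f_{W|S}(w|s)\,f_{V|WS}(v|w,s)\,f_{Z|W}(z|w)\,f_{C|WS}(c|w,s)>0 \tag{4.2}
$$

almost everywhere on the supports. By Assumptions 1 and 2, almost every $s$ is regular. Put $\|u\|_{P,s}=E|u(W)|+E_s|u(W)|$, and let the $h_j$ be the indicators of rational rectangles.

**Proposition 2.** *Let $P$ and $\tilde P$ be observationally equivalent and satisfy Assumptions 1–4. The conclusion of Theorem 2 holds if and only if, for some regular $s$ and every $J$, there are bounded functions $b_{J,1},b_{J,2},\dots$ such that:*

*i. $E[b_{J,n}(Z)\mid W]$ converges to $p_J$ in $\|\cdot\|_{P,s}$;*

*ii. $\tilde E[b_{J,n}(Z)\mid W]$ converges to some bounded function in $\|\cdot\|_{\tilde P,s}$.*

*Sequences satisfying condition i always exist.*

## 5 Conclusion and Further Comparison with the Spectral Approach

When bridges exist, triple proxy identification follows from an induction and the fact that moments determine a bounded distribution. One argument handles all four designs. It requires no inverse operators or spectral measures, and no separate treatment of repeated eigenvalues or the scale of eigenfunctions.

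Completeness alone is not enough, even for the sign of an average treatment effect. The counterexample does not affect results for finitely many latent values (Kruskal, 1977; Kuroki and Pearl, 2014), where a full-rank proxy supplies every bridge. Nor does it affect the double proxy result of Miao et al. (2018), whose conditions ensure that the bridge equation has a solution. With a continuous confounder, the triple proxy approach also needs a condition beyond completeness.

## Appendix A: Proofs

**Proof of Lemma 1.** For every $N$, the polynomials $L_n$ with $n\ge N$ span a dense subspace of $C[0,1]$. To see this, let a finite signed measure $\nu$ on $[0,1]$ annihilate them, and regard it as a measure on $[-1,1]$. It has the same Legendre coefficients as $q(t)\,dt$ for some polynomial $q$. By Weierstrass's theorem, $\nu=q(t)\,dt$. Since $\nu$ vanishes on $[-1,0)$, we get $q=0$. Density now follows from the Hahn–Banach and Riesz theorems.

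Start with $n_0=m_0=0$ and $m_1=2$. Append finite blocks of consecutive integers to the two sequences in turn, beginning each block at least 15 above every integer used so far. Make the $k$th block of each sequence long enough that the span of its Legendre polynomials approximates each of $1,t,\dots,t^k$ within $1/k$ on $[0,1]$. Both properties follow. ∎

**Proof of Theorem 1.** The average treatment effect is $\sigma\varepsilon\int r\,dw=\sigma\varepsilon$.

*The hypotheses.* The series (1.2) converge uniformly, integrate to one, and take values in $[1/4,3/4]$. For small $\varepsilon$, so do all the Bernoulli means lie in $[1/4,3/4]$. This gives Assumption 1. Mutual independence given $W$ gives Assumption 2 and the further restrictions of every design. It also shows that conditioning on $X$ or $Y$ leaves the kernels (1.2) unchanged.

For Assumption 3, let $\delta$ be integrable with $\int f_{V|W}(v|w)\delta(w)\,dw=0$ for almost every $v$. Integrating against $L_j(v)$ and using parity gives $\int L_{n_j}(\sqrt w)\delta(w)\,dw=0$ for all $j$. By Lemma 1.i, $\delta$ annihilates every continuous function, so $\delta=0$ almost everywhere. The argument for $Z$ is the same.

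For Assumption 4, consider the conditional probabilities

$$P(Y=1\mid w,x),\qquad P(X=1\mid w),\qquad P(X=1\mid w,y),\qquad P(A=1\mid w,x).$$

Each is continuously differentiable in $(w,\varepsilon)$ for $w\in[0,1]$ and $\varepsilon$ near zero. At $\varepsilon=0$ each equals $e(w)$, which has slope $1/3$. Hence each is strictly increasing in $w$ for small $\varepsilon$.

*Observational equivalence.* Fix values $a,x,y,v,z$. We have $e(w)=(1+t^2)/3$ and $\sigma r(w)=t^3\rho(t^2)$. Therefore $P_\sigma(A=a,X=x,Y=y\mid W=w)$ is a polynomial $g(t)$ of degree at most $2+2+9=13$, and the polynomial does not depend on $\sigma$.

Let $F(t)$ be the product of $g(t)$ and the two series (1.2). The observed densities of the two models differ by

$$
\int_0^1F(\sqrt w)\,dw-\int_0^1F(-\sqrt w)\,dw=2\int_{-1}^1t\,F(t)\,dt .
$$

After expanding the series, it suffices to show that

$$
I_{ij}=\int_{-1}^1t\,g(t)\,L_{n_i}(t)\,L_{m_j}(t)\,dt=0\qquad\text{for all }i,j.
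$$

If $|n_i-m_j|\ge15$, this follows from orthogonality, since $tg(t)$ has degree at most 14.

Otherwise $L_{n_i}L_{m_j}$ is $L_0$ or $L_2$. It is then even in $t$ and affine in $e$, so only the odd part of $g$ contributes. That part is zero when $x=0$. When $x=1$, it is $\pm\varepsilon t^3\rho(t^2)$ times either $e^2$ or $e(1-e)$. Substituting $w=t^2$ makes $I_{ij}$ a linear combination of the integrals $\int_0^1 re^k\,dw$ for $k=1,2,3$. These vanish by (1.1), which proves the theorem.

*The additional properties claimed in Section 1.* From (1.2), $E[Z\mid W=w]=L_2(t)/12=(3w-1)/24$. Thus $E[8Z+1/3\mid W]=W$.

Next let $a$ be integrable, and put $a_j=\int aL_j$, a bounded sequence. Suppose $\int f_{V|W}(v|w)a(v)\,dv=0$ for almost every $w$. Then $\sum_j2^{-n_j}a_jL_{n_j}(t)$ vanishes on half of $[-1,1]$. Laplace's formula

$$L_n(t)=\frac1\pi\int_0^\pi\big(t+\sqrt{t^2-1}\,\cos\theta\big)^n\,d\theta$$

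gives $|L_n|\le(3/2)^n$ on a complex neighbourhood of $[-1,1]$. The series is therefore analytic and vanishes on the whole interval. By orthogonality every $a_j$ is zero, so $a=0$.

Since $f_V$ is bounded away from zero, the operator with kernel $f_{W|V}$ is injective on $L_1$. Composing it with the injective operator with kernel $f_{Z|W}$ gives the claim for $f_{Z|V}$. The case of $f_{V|Z}$ is symmetric. ∎

**Proof of Theorem 2.** Fix a regular $s$, in the sense of (4.2), at which Assumption B holds. By positivity, conditioning on $S=s$ does not change the null sets of $W$ or $V$ in either model. Assumption 3, applied with $\delta=u\,\tilde f_{W|S}(\cdot|s)$, gives

$$
u\text{ bounded and }\tilde E_s[u(W)\mid V]=0\quad\Longrightarrow\quad u=0\text{ almost everywhere.} \tag{A.1}
$$

*Step 1: the same bridges work in both models.* By (4.2),

$$E_s[b_{Jj}(Z)-h_j(C)b_J(Z)\mid W,V]=p_{Jj}(W)-p_j(W)p_J(W)=0 .$$

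Hence (2.1) holds under $P$. It involves only observables, so it also holds under $\tilde P$. Put $q_J(w)=\tilde E[b_J(Z)\mid W=w]$ and $\tilde p_j(w)=\tilde E_s[h_j(C)\mid W=w]$. By (4.2) for $\tilde P$, equation (2.1) reads

$$\tilde E_s[q_{Jj}(W)-\tilde p_j(W)q_J(W)\mid V]=0 .$$

So $q_{Jj}=\tilde p_jq_J$ by (A.1). Since $q_\emptyset=1$, induction gives $q_J=\tilde p_J$ for every $J$.

*Step 2: the moments agree.* For $R$ as in the theorem and bounded $\gamma\ge0$,

$$
E[p_J(W)\gamma(R)]=E[b_J(Z)\gamma(R)]=\tilde E[b_J(Z)\gamma(R)]=\tilde E[\tilde p_J(W)\gamma(R)] . \tag{A.2}
$$

Both $p$ and $\tilde p$ take values in $\prod_j[-\|h_j\|_\infty,\|h_j\|_\infty]$, where moments determine finite measures. Therefore $(\tilde p(W),R)$ under $\tilde P$ has the law of $(p(W),R)$ under $P$.

The map $p$ is one-to-one, so it has a Borel image and a Borel inverse. The equality of laws shows that $\tilde p(W)$ lies in this image $\tilde P$-almost surely. Define

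$$\psi=p^{-1}\circ\tilde p,$$

giving it a fixed value on the remaining null set. This map does not depend on $R$, and

$$
(\psi(W),R)\text{ under }\tilde P\ \text{ has the law of }\ (W,R)\text{ under }P. \tag{A.3}
$$

Equation (A.2) also holds with $E_s$, $\tilde E_s$ and $R=V$. Hence (A.3) holds for $R=V$ conditionally on $S=s$ as well.

*Step 3: $\psi$ preserves the proxy laws and is one-to-one.* For bounded $k$, put $u(w)=E_s[k(Z,C)\mid W=w]$, and define $\tilde u$ likewise. By the last sentence of Step 2 and by (4.2),

$$
\tilde E_s[u(\psi(W))\mid V]=E_s[u(W)\mid V]=E_s[k(Z,C)\mid V]=\tilde E_s[\tilde u(W)\mid V].
$$

So $\tilde u=u\circ\psi$ almost everywhere, by (A.1). Let $k$ range over the indicators of rational rectangles. Off a single null set, the $\tilde P$-law of $(Z,C)$ given $(w,s)$ then equals the $P$-law given $(\psi(w),s)$.

Assumption 4 for $\tilde P$ now shows that $\psi$ is one-to-one off this set. Moreover, under $\tilde P$ the density of $Z$ given $(W,R)$ is $f_{Z|W}(\cdot\,|\psi(W))$. We may therefore append $Z$ to both sides of (A.3). Finally, Assumption 2 gives $(V,C,S)\perp\!\!\!\perp Z\mid W$. ∎

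*Remark on null sets.* To make $\psi$ a bijection everywhere, take a Borel set of full measure on which it is one-to-one. Delete an uncountable compact null subset, and call the remainder $\mathcal W_0$. The complements of $\mathcal W_0$ and $\psi(\mathcal W_0)$ are uncountable Borel null sets. Any two uncountable standard Borel spaces are Borel isomorphic (Kechris, 1995, Theorem 15.6), so we can redefine $\psi$ to match these complements.

**Proof of Theorem 3.** Let $\tilde P$ be an observationally equivalent model of the same design, and take $\psi$ from Theorem 2. Part i is the case $R=(V,C,S)$.

For part ii, take $R=(X,Y)$ in the first three designs and $R=(V,X,Y)$ in the fourth. We need $R\perp\!\!\!\perp Z\mid W$.

* In the first and third designs, $R$ consists of $C$ and $S$.
* In the second, combine $X\perp\!\!\!\perp Z\mid W$ with $Y\perp\!\!\!\perp Z\mid(W,X)$.
* In the fourth, combine $(V,X)\perp\!\!\!\perp Z\mid W$ with $Y\perp\!\!\!\perp Z\mid(W,V,X)$.

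Part iii follows from part ii and the usual adjustment formula (3.1), which we verify for general treatments. Every design has $Y(x)\perp\!\!\!\perp X\mid D$. For bounded continuous $g$, compute $m(x,d)=E[g(Y(x))\mid D=d]$ from a regular conditional law of the path $Y(\cdot)$. Then $m$ is continuous in $x$.

Choose countably valued functions $X_n$ of $X$, with values in $\mathcal X$, that converge to $X$. Conditional independence gives $E[g(Y(X_n))\mid X,D]=m(X_n,D)$. By dominated convergence, $E[g(Y)\mid X,D]=m(X,D)$.

Apply this to a countable family of $g$ that determines laws. By positivity and Fubini's theorem, for $\mu_X$-almost every $x$ the density of $Y(x)$ given $D$ is $f_{Y|DX}(\cdot\,|D,x)$. Together with $Y(x)\perp\!\!\!\perp X\mid D$, this is (3.1). ∎

**Proof of Proposition 1.** Fix an $s$ at which (4.1) and (4.2) hold. The least admissible $K(c)$ is measurable, because (4.1) need only be tested on a countable dense set of functions $a$. Choose a bounded $\kappa>0$ with $\int\kappa K\,d\mu_C<\infty$. Let $h_j=\kappa 1_{Q_j}$, where the $Q_j$ are the rational rectangles. Then $p(w)$ determines the measure $\kappa f_{C|WS}(\cdot|w,s)\,d\mu_C$, so $p$ is one-to-one by Assumption 4.

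For bounded $b$, inequality (4.1) shows that

$$Ta\ \longmapsto\ \iint h_j(c)\,b(z)\,T_ca(z)\,dz\,d\mu_C(c)$$

is a well-defined bounded linear functional on a subspace of $L_1(dz)$. By the Hahn–Banach theorem, it equals $\int b'(z)\,Ta(z)\,dz$ for some bounded $b'$. Since $a$ is arbitrary,

$$E_s[b'(Z)\mid V]=E_s[h_j(C)b(Z)\mid V].$$

By (4.2) and Assumption 3, $E[b'(Z)\mid W]=p_j(W)\,E[b(Z)\mid W]$. Starting from $b=1$ and iterating produces every $b_J$. ∎

**Proof of Proposition 2.** Fix a regular $s$. Suppose a bounded $u$ annihilates every function $E[b(Z)\mid W=\cdot\,]$, with $b$ bounded, under the measure $(f_W+f_{W|S}(\cdot|s))\,dw$. Assumption 3 for $Z$, applied with $\delta=u\,(f_W+f_{W|S}(\cdot|s))$, gives $u=0$. By the Hahn–Banach theorem, these functions are dense for $\|\cdot\|_{P,s}$. Thus condition i can always be met.

Suppose $\psi$ exists. Then $\tilde E[b(Z)\mid W=w]=E[b(Z)\mid W=\psi(w)]$ almost everywhere. Taking $R=S$ shows that, for almost every $s$, the map $\psi$ also carries the $\tilde P$-law of $W$ given $S=s$ to the corresponding $P$-law. At a regular $s$ of this kind, condition i implies condition ii with limit $p_J\circ\psi$.

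Conversely, suppose conditions i and ii hold. Take $b_{\emptyset,n}=1$, and let $q_J$ be the limit in condition ii. The function

$$E_s[b_{Jj,n}(Z)-h_j(C)b_{J,n}(Z)\mid V]$$

is the same in both models. Computed under $P$, it tends to zero in mean. Computed under $\tilde P$, it tends in mean to $\tilde E_s[q_{Jj}(W)-\tilde p_j(W)q_J(W)\mid V]$. As in Step 1 of the proof of Theorem 2, we conclude that $q_J=\tilde p_J$.

Letting $n\to\infty$ in $E[b_{J,n}(Z)\gamma(R)]=\tilde E[b_{J,n}(Z)\gamma(R)]$ shows that the outer terms of (A.2) are equal. The same holds conditionally on $S=s$ with $R=V$. The map $p$ is one-to-one by Assumption 4, and the rest of the proof of Theorem 2 does not use the bridges. ∎
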